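# Polynomial Diameter for 0-1 Blocks with Two Linking Constraints, and Its Failure for Knapsack and Traveling Salesman Blocks with Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bounded block angular linear programs whose blocks are 0-1 polytopes are considered. If there are at most two linking constraints, with arbitrary real coefficients, then any two vertices are joined by an edge path, not necessarily monotone, of length polynomial in the number of variables. With three linking constraints this fails already for a single knapsack or traveling salesman polytope. There are then programs and starting vertices from which Dantzig-Wolfe decomposition reaches the optimum by generating one column, while every edge path to the optimum has length $2^{\nu^{1-o(1)}}$, where $\nu$ is the number of items or cities.

## I. Introduction

Basis factorization solves a block angular program by moving along edges of the feasible region. Dantzig-Wolfe decomposition [8] is free to leave the edges. Birge [3] showed that a variant of decomposition that makes one subprogram pivot at a time follows the same path as basis factorization, and he pointed to the larger step obtained by solving the subprogram completely. This leaves the question of whether that larger step can always be replaced by a modest number of edges.

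The question is of most interest when the blocks themselves have short edge paths. This is the case for 0-1 polytopes, the usual blocks in integer programming. Their diameter is at most their dimension (Naddef [14]), and the asymmetric traveling salesman polytope even has diameter at most two (Padberg and Rao [15]). The standard bounds give little once linking constraints are added. The argument of Kleinschmidt and Onn [10] depends on the magnitude of the linking coefficients. The bound of Kalai and Kleitman [9] depends on the number of facets, which may be exponential.

This paper determines the largest number of linking constraints under which every 0-1 block retains polynomial diameter. The number is two. Theorem 1 bounds the diameter under two constraints by a polynomial in the number of variables, independently of the coefficients and of the number of facets. Theorem 2 gives knapsack and traveling salesman blocks on which, under three constraints, one cycle of decomposition cannot be replaced by polynomially many pivots of any simplex strategy. These lower bounds are in terms of variables, not facets, so they do not bear on the polynomial Hirsch conjecture.

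The closest earlier work is that of Black [4], who constructed lattice polytopes of exponential monotone diameter and unbounded polyhedra with 0-1 vertices of exponential diameter. He uses second differences to force convexity along the 0-1 encoding of a parabola given by Kortenkamp et al. [11]. We borrow that idea for Theorem 2, where it must be made to work for all edge paths in a bounded region and inside prescribed combinatorial polytopes. Theorem 1 uses random objectives, as do Dadush and Hähnle [7], together with a fixed point argument that avoids any assumption on the width of the normal cones of the feasible region.

Section II fixes the notation. Section III proves the upper bound and then the lower bound.

## II. Problem Definition

Let $S\subseteq\{0,1\}^n$, $n\ge2$, and $Y=\operatorname{conv}S$. We consider

$$\min\ qy\qquad\text{s.t.}\quad Ty=b,\quad y\in Y, \tag{1}$$

where $T$ is a real matrix with $m$ rows. The feasible region $Q$ is assumed nonempty. Its *diameter* is the largest distance between two vertices in its graph.

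One block is enough, since a product of 0-1 polytopes is a 0-1 polytope. When the feasible region is bounded, nonnegative variables that occur only in the linking rows can be scaled into $[0,1]$ and included in $Y$. In particular, (1) covers linking inequalities.

A *cycle* of Dantzig-Wolfe decomposition solves (1) with $Y$ replaced by the convex hull of the columns at hand. It then uses the optimal multipliers $\pi$ of this restricted master to form the subprogram

$$\min\{(q-\pi T)y: y\in Y\}.$$

An optimal vertex is added as a column if its reduced cost is negative, and otherwise the method stops. Starting *from a vertex* $z$ of $Q$ means starting with affinely independent points of $S$ of which $z$ is a positive convex combination. Each subprogram can be solved in at most $n$ nondegenerate pivots (Black et al. [5]).

Every basis factorization strategy traces an edge path of $Q$. By [3], so does the key column variant of decomposition. Distances in the graph of $Q$ therefore bound the pivot counts of these methods from below.

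Two elementary facts will be used often. A $k$-dimensional set of 0-1 points has at most $2^k$ elements. A $k$-dimensional face of $Q$ lies in a face of $Y$ of dimension at most $k+m$. We also need the following result.

**Continuation theorem** (Browder [6], Mas-Colell [13]). *Let $X$ be a nonempty compact convex subset of a Euclidean space. Let $G$ be an upper semicontinuous correspondence from $X\times[s_0,s_1]$ to $X$ with nonempty compact convex values. Then $\{(x,s):x\in G(x,s)\}$ has a connected subset that meets both $s=s_0$ and $s=s_1$.*

All constants in $O(\cdot)$ are absolute.

## III. Main Results

We begin with $m\le2$. The first lemma removes degeneracy.

**Lemma 1.** *To bound the diameter for $m\le 2$, it suffices, at the cost of two more variables, to treat the case in which $m=2$, $T(Y)$ is two-dimensional, and $b$ lies on no line through two distinct points of $T(S)$.*

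*Proof:* Delete redundant rows until $T(Y)$ is full-dimensional. If fewer than two rows remain, add variables in $[0,1]$ and rows that fix them at $1/2$.

The lines in the statement cut $T(Y)$ into open convex cells. Choose $b'$ in a cell whose closure contains $b$, and let $Q'$ be the feasible region for $b'$. A vertex $z'$ of $Q'$ lies in the relative interior of a face $F$ of $Y$ on which $T$ is one-to-one. The polygon $T(F)$ contains the closed cell, so $F$ has a point $z$ with $Tz=b$.

If $z'$ minimizes an objective $c$ over $Q'$, then by duality some $c-\pi T$ is minimized over $Y$ at $z'$, and hence on all of $F$. Thus $z$ minimizes $c$ over $Q$, and the normal cone at $z'$ is contained in the normal cone at $z$. It follows that $z'\mapsto z$ maps the vertices of $Q'$ onto those of $Q$, and maps adjacent vertices to equal or adjacent vertices. ■

Call an interval $[2^j,2^{j+1})$, $j\in\mathbb Z$, a *scale*. The next lemma is due to Goemans (see Radzik [16]).

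**Lemma 2.** *For $a\in\mathbb R^N$, the numbers $|ak|$ with $k\in\{-1,0,1\}^N$ meet $O(N\log(N+1))$ scales.*

*Proof:* Choose positive numbers $ak^1,\dots,ak^r$ in distinct scales whose exponents have the same parity. Their $2^r$ subset sums are distinct, and hence so are the subset sums of the vectors $k^i$. Therefore $2^r\le(2r+1)^N$. ■

We use this to discretize a two-parameter family of arbitrary objectives.

**Lemma 3.** *Let $\ell:\mathbb R^n\to\mathbb R^2$ be affine and let $0<\delta<1$. The set*

$$\Theta=\{\theta\in\mathbb R^2:\ \theta\ell(y)\ge-1\text{ for all }y\in S\}$$

*can be partitioned into $n^{O(1)}\delta^{-2}$ classes with the following property. If $\theta,\theta'$ are in one class, $y\in S$ and $\theta\ell(y)\le2$, then $|\theta\ell(y)-\theta'\ell(y)|\le\delta$.*

*Proof:* Let $h(\theta)=\max\{-\theta r: r\in\ell(S)\cup\{0\}\}$. This function is nonnegative, convex and positively homogeneous, and $\Theta=\{h\le1\}$.

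Consider $h$ on the side $\theta=(1,t)$, $|t|\le1$, of the square $[-1,1]^2$. Its value at a breakpoint has the form

$$\frac{r_1r_2'-r_2r_1'}{r_2-r_2'},\qquad r,r'\in\ell(S)\cup\{0\}.$$

The numerator is a $\{-1,0,1\}$ combination of $(n+1)^2$ fixed numbers, and the denominator is such a combination of $n+1$ fixed numbers. By Lemma 2, the values at breakpoints meet $n^{O(1)}$ scales.

Split the side into at most two pieces on which $h$ is monotone, and mark their ends. In each piece, also mark the first and last breakpoint with value in each scale, and the first and last with value zero. Between consecutive marks, $h$ is either affine or varies by a factor of at most two. Do the same on the other three sides.

The plane is now covered by $n^{O(1)}$ cones, each spanned by consecutive marks $\pi_1,\pi_2$. For $\theta=\alpha_1\pi_1+\alpha_2\pi_2$ with $\alpha_1,\alpha_2\ge0$, we have

$$\alpha_1h(\pi_1)+\alpha_2h(\pi_2)\le2h(\theta).$$

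If $\theta\in\Theta$, both terms $\alpha_i\pi_i\ell(y)$ are therefore at least $-2$. If also $\theta\ell(y)\le2$, then

$$\alpha_i|\pi_i\ell(y)|\le4,\qquad i=1,2. \tag{2}$$

By Lemma 2, the numbers $|\pi_i\ell(y)|$, $y\in S$, meet $n^{O(1)}$ scales. For each such scale $[2^j,2^{j+1})$, cut the $\alpha_i$-axis at the multiples of $\delta2^{-j-2}$ in $[0,5\cdot2^{-j}]$. This gives $n^{O(1)}/\delta$ half-open intervals. Classify $\theta$ by its cone and by the intervals containing $\alpha_1$ and $\alpha_2$. When (2) holds, moving $\alpha_i$ within its interval changes $\alpha_i\pi_i\ell(y)$ by at most $\delta/2$. ■

Now let $\xi^1,\dots,\xi^6$ be independent random vectors, each uniform on the part of $[-\frac1{4n},\frac1{4n}]^n$ in some fixed open orthant. For $\tau$ in the unit simplex of $\mathbb R^6$, put $\xi(\tau)=\sum_i\tau_i\xi^i$. Then $|\xi(\tau)y|\le1/4$ on $Y$.

For an affine map $\ell:\mathbb R^n\to\mathbb R^2$, let $E(\ell)$ be the set of points that minimize

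$$\theta\ell(y)+\xi(\tau)y \tag{3}$$

over $S$ for some $(\theta,\tau)$ *at which the minimum value lies in* $[-1/4,1/4]$. The probability estimate below is a form of the winner gap argument of Beier and Vöcking [1] and Röglin and Teng [17].

**Lemma 4.** *For each fixed $\ell$, $|E(\ell)|\le n^{O(1)}$ with probability at least $9/10$.*

*Proof:* Choose one representative of each class in Lemma 3. Choose also a $\delta$-net of the simplex in the 1-norm with $O(\delta^{-5})$ points. This gives $n^{O(1)}\delta^{-7}$ test pairs $(\theta',\tau')$, which do not depend on the random vectors.

Let $y\in E(\ell)$ arise from $(\theta,\tau)$. Then $\theta\in\Theta$ and $\theta\ell(y)\le1/2$. Let $(\theta',\tau')$ be the corresponding test pair, and let $y'$ minimize (3) at that pair. Then

$$\theta'\ell(y')\le\theta'\ell(y)+\tfrac12\le2.$$

Lemma 3 thus applies to both $y$ and $y'$. At each of them, (3) changes by at most $2\delta$ between the two parameter pairs. Hence $y$ is within $4\delta$ of optimal at the test pair.

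Fix a test pair, and suppose that its $4\delta$-optimal points have affine dimension at least eight. Then there are a set $J$ of eight coordinates and nine such points whose restrictions $w^0,\dots,w^8$ to $J$ are affinely independent. There are at most $2^{72}n^8$ choices of $J$ and $w^0,\dots,w^8$. Fix one.

Some $\tau'_j$ is at least $1/6$. Condition on all random data except $\xi^j_J$. Then $\eta=\xi(\tau')_J$ is uniform on a cube of side at least $1/(24n)$. The least value of (3) among the points with restriction $w^i$ is $\kappa_i+\eta w^i$, with $\kappa_i$ constant. The event in question requires

$$|\kappa_i-\kappa_0+\eta(w^i-w^0)|\le4\delta,\qquad i=1,\dots,8.$$

The vectors $w^i-w^0$ form a nonsingular integer matrix, so these inequalities define a set of volume at most $(8\delta)^8$. Its probability is at most $(192n\delta)^8$.

Summing over all choices and all test pairs gives a probability of at most $n^{O(1)}\delta$. This is below $1/10$ for some $\delta$ with $1/\delta=n^{O(1)}$. Outside this event, each test pair accounts for at most $2^7$ points of $E(\ell)$. ■

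Lemma 4 allows two arbitrary functions in the objective. Ordinary parametric programming from a given vertex would involve three, namely the two linking rows and an objective that exposes the vertex. The next lemma leaves the vertex while using only one combination of the linking rows at a time.

Assume the situation of Lemma 1, and let $z$ be a vertex of $Q$. The smallest face $F$ of $Y$ containing $z$ is two-dimensional, and $F\cap Q=\{z\}$. Moreover,

$$z=\mu_1u^1+\mu_2u^2+\mu_3u^3,\qquad \mu_i>0,\quad \mu_1+\mu_2+\mu_3=1, \tag{4}$$

where the $u^i$ are vertices of $F$ with affinely independent images $Tu^i$. Note that these three points determine $z$.

Let $c$ be an affine function that is nonnegative on $Y$ and vanishes there exactly on $F$. Let $p_j(y)$ be the $j$th barycentric coordinate of $Ty$ with respect to $Tu^1,Tu^2,Tu^3$, minus $\mu_j$. Then

$$p_1+p_2+p_3=0,\qquad Q=\{y\in Y:p(y)=0\},\qquad p_j(u^i)<0\ \text{ for } i\ne j.$$

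Finally, for $i=1,2,3$, choose the orthant of $\xi^i$ so that $u^i$ is its unique minimizer on $[0,1]^n$. This is possible because $u^i$ is a 0-1 point.

**Lemma 5.** *There is a connected subset of $Q$ that contains $z$ and a minimizer over $Q$ of some $\xi(\tau)$, and each point of which lies in a face of $Y$ with all its vertices in $\bigcup_{j=1}^3E((c,p_j))$.*

*Proof:* For $\omega$ in the unit simplex $\Delta$ of $\mathbb R^3$, put

$$a_i(\omega)=(\omega_i-\tfrac12)^++\omega_1\omega_2\omega_3,\qquad e_i(\omega)=\Big(\min_{j\ne i}\omega_j-\omega_i\Big)^+.$$

These functions are continuous, and at most one $e_i(\omega)$ is positive. For $0<s\le1$ define

$$H_{\omega,s}(y)=(1-s)c(y)+s\sum_{i=1}^3\big(a_i(\omega)\xi^iy+e_i(\omega)p_i(y)\big).$$

We claim that

$$\text{if }\omega_j=0\text{ and }y\text{ minimizes }H_{\omega,s}\text{ on }Y,\text{ then }p_j(y)<0. \tag{5}$$

By symmetry let $j=3$ and $\omega_1\ge\omega_2$. Then

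$$H_{\omega,s}=(1-s)c+sa_1\xi^1+se_3p_3,\qquad a_1+e_3=\tfrac12.$$

The first two terms are minimized at $u^1$. If $e_3>0$, it follows that $p_3(y)\le p_3(u^1)<0$. If $e_3=0$, then $y=u^1$. This proves (5).

Choose $s_0>0$ so small that all minimizers of $H_{\omega,s_0}$ lie in $F$, for every $\omega$. Apply the continuation theorem on $\Delta\times Y$, for $s_0\le s\le1$, to

$$G(\omega,y,s)=\operatorname*{argmin}_{\omega'\in\Delta}\ \omega'p(y)\ \times\ \operatorname*{argmin}_{y'\in Y}\ H_{\omega,s}(y').$$

Consider a fixed point. If some $\omega_j=0$, then $p_j(y)<0$ for each such $j$ by (5). Every index $i$ with $\omega_i>0$ minimizes $p_i(y)$, so all three values $p_i(y)$ are negative. This contradicts $\sum_i p_i=0$. Hence $\omega>0$, the three values are equal, and $y\in Q$.

Project the connected set of fixed points to $Q$. At $s=s_0$ we obtain a point of $F\cap Q$, which is $z$. At $s=1$ we obtain a minimizer over $Q$ of a positive combination of $\xi^1,\xi^2,\xi^3$, since $p$ vanishes on $Q$.

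At any of these fixed points, dividing $H_{\omega,s}$ by $s\sum_ia_i(\omega)>0$ gives an objective

$$\theta_1c+\theta_2p_j+\xi(\tau),\qquad\theta_1\ge0,$$

for a single index $j$. Its minimum on $Y$ is attained at $y\in Q$, so it is at least $-1/4$. It is at most the value at $z$, which is at most $1/4$. All vertices of the optimal face therefore belong to $E((c,p_j))$. ■

These lemmas give the first main result.

**Theorem 1.** *There is an absolute constant $C$ such that, for every 0-1 polytope $Y\subseteq\mathbb R^n$, $n\ge 2$, and every real system $Ty=b$ with at most two rows, the feasible region of (1) has diameter at most $n^C$.*

*Proof:* Assume the situation of Lemma 1, and let $z,z'$ be vertices of $Q$. Choose the orthants of $\xi^1,\xi^2,\xi^3$ for $z$ as above, and those of $\xi^4,\xi^5,\xi^6$ for $z'$.

Let $E$ be the union of seven sets: the three in Lemma 5 for $z$, the three for $z'$, and $E(\ell)$ for $\ell(y)=Ty-b$. None of the seven affine maps depends on the random vectors. By Lemma 4, there is an outcome with $|E|\le n^{O(1)}$. Fix it, and call a face of $Y$ *good* if all its vertices are in $E$.

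The points that minimize some $\xi(\tau)$ over $Q$ form a connected set, because the optimal face is convex and depends upper semicontinuously on $\tau$. By duality, each such point minimizes $\theta(Ty-b)+\xi(\tau)y$ over $Y$ for some $\theta$, with value in $[-1/4,1/4]$. It therefore lies in a good face. Together with Lemma 5, this gives a connected subset of $Q$ that contains $z$ and $z'$ and is covered by good faces.

The intersections of good faces with $Q$ are finitely many faces of $Q$, all closed. Hence there is a chain of them from $z$ to $z'$ in which consecutive members intersect, and so share a vertex. The graph of each face is connected. Thus $z$ and $z'$ are joined by an edge path all of whose vertices lie in good faces. By (4), there are at most $|E|^3$ such vertices. ■

We turn to $m=3$. Fix $d\ge2$ and put

$$M=2^d,\qquad I=\{0,\dots,M-1\}\cup\{3M,\dots,4M-1\},\qquad \bar t=4M-1-t.$$

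The map $t\mapsto\bar t$ exchanges the two ranges of $I$. If $t_1,t_2,t_3\in I$ and $t_1+t_2=2t_3$, then all three are in the same range.

An *encoding* is a map $v:I\to\{0,1\}^k$ with integer linear functions $L_0,\dots,L_3$ such that

$$L_0v(t)=1,\qquad L_1v(t)=t,\qquad L_2v(t)=t^2,\qquad L_3v(t)=\begin{cases}t,&t<M,\\0,&t\ge3M.\end{cases}$$

Given an encoding, consider the following points $(x_1,x_2,x_3;\beta,\gamma)\in\mathbb R^{3k+2}$, with all parameters in $I$:

- the *base points* $o^+=(0,0,0;0,0)$ and $o^-=(0,0,0;1,0)$;
- the *plus points* $(v(t_1),v(t_2),v(t_3);0,0)$ with $t_1+t_2=2t_3$ and $t_1\ne t_2$;
- the *minus points* $(-v(t),-v(t),-v(t);1,0)$;
- the *markers* $(v(t),v(\bar t),0;0,1)$, whose *position* is $\min(t,\bar t)$.

A *model* is the convex hull of these points, where any plus points with $|t_1-t_2|>2$ may be omitted. Adding $\beta$ to every coordinate of $x_1,x_2,x_3$ makes a model a 0-1 polytope, so its listed points are its vertices. Define

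$$\rho=L_2(x_1+x_2-2x_3)-L_0x_3,\qquad q=L_3(x_1+x_2-2x_3).$$

These functions have the following values.

| point | $\rho$ | $q$ |
|---|---|---|
| base point | $0$ | $0$ |
| plus point | $(t_1-t_2)^2/2-1\ge1$ | $0$ |
| minus point | $1$ | $0$ |
| marker | $t^2+\bar t^{\,2}\le16M^2$ | its position |

**Lemma 6.** *If a face of a model contains both base points and has at most 16 vertices, then the positions of its markers differ by at most 32.*

*Proof:* Take an affine function that is nonnegative on the model and vanishes there exactly on the face. Since it vanishes at $o^+$ and $o^-$, it has the form $c_1x_1+c_2x_2+c_3x_3+\kappa\gamma$. Put $f_i(t)=c_iv(t)$. Adding its values at the plus point with parameters $(t\pm1,t\mp1,t)$ and at the minus point with parameter $t$ gives

$$f_1(t\pm1)+f_2(t\mp1)\ge f_1(t)+f_2(t) \tag{6}$$

whenever $t-1,t,t+1\in I$.

The two markers of position $s$ have the nonnegative values

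$$g_1(s)=f_1(s)+f_2(\bar s)+\kappa,\qquad g_2(s)=f_2(s)+f_1(\bar s)+\kappa.$$

Adding (6) at $t=s$ and at $t=\bar s$ shows that, for $1\le s\le M-2$ and $\{i,j\}=\{1,2\}$,

$$g_i(s+1)-g_i(s)\ge g_j(s)-g_j(s-1). \tag{7}$$

Let $D_i(s)=g_i(s+2)-g_i(s)$. Adding two consecutive instances of (7) gives $D_i(s+1)\ge D_j(s)$. Chaining two instances gives $D_i(s+1)\ge D_i(s)$. Thus $D_i(s)\le D_j(s')$ whenever $s<s'$, for all $i,j\in\{1,2\}$.

Suppose that $g_i(s)=g_j(s')=0$ and $s'>s+2$. Then $D_i(s)\ge0$ and $D_j(s'-2)\le0$, so $D_i(r)=0$ for $s\le r<s'-2$. Hence $g_i$ vanishes at all the positions $s,s+2,s+4,\dots$ below $s'$. The face has at least $(s'-s)/2$ markers, and so $s'-s\le32$. ■

A long distance within a face need not remain long in the whole polytope. The next lemma shows that three constraints nevertheless suffice for any block that has a model as a face.

**Lemma 7.** *Let the 0-1 polytope $Y$ have a face affinely isomorphic to a model. Then there are a program (1) with $m=3$ and a vertex $z^0$ with the following properties.*

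1. *Every edge path from $z^0$ to an optimal vertex has at least $(M-1)/32$ edges.*
2. *Dantzig-Wolfe decomposition started from $z^0$ stops after one master pivot and two subprograms.*

*Proof:* Identify the face with the model and call it $Y_0$. Extend $\beta,\gamma,\rho,q$ to affine functions on $Y$. Let $\psi$ be affine, nonnegative on $Y$, and zero there exactly on $Y_0$. Add $\Lambda\psi$ to both $\rho$ and $q$, with $\Lambda$ large. In particular, $\rho$, $q$ and $q-(M-1)\gamma$ are then positive at every vertex outside $Y_0$. With $\varepsilon=1/(128M^2)$, the program is

$$\min\ q\qquad\text{s.t.}\quad\beta=\tfrac12,\quad\gamma=\varepsilon,\quad\rho=\tfrac14,\quad y\in Y. \tag{8}$$

Consider any convex combination of vertices of $Y$ with $\beta=1/2$, $\gamma=\varepsilon$ and $\rho\le1/4$. Its total weight outside $Y_0$ tends to zero uniformly as $\Lambda\to\infty$. The weights on the three groups

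$$\{\text{markers}\},\qquad\{o^-\text{ and minus points}\},\qquad\{o^+\text{ and plus points}\}$$

therefore tend to $\varepsilon$, $1/2$ and $1/2-\varepsilon$. The plus and minus points together have weight at most $1/4$. For large $\Lambda$ we conclude that

$$\text{every such combination uses }o^+,\ o^-\text{ and a marker.} \tag{9}$$

Assign to each vertex of $Q$ the position of a marker in the smallest face of $Y$ containing it. An edge of $Q$ lies in a face of $Y$ of dimension at most four. This face has at most 16 vertices, and it contains $o^+$ and $o^-$ by (9). Lemma 6, applied to its intersection with $Y_0$, shows that the positions of adjacent vertices differ by at most 32.

Let $w$ be any marker and $a$ any plus or minus point. Give them the weights

$$\varepsilon\quad\text{and}\quad\frac{1/4-\varepsilon\rho(w)}{\rho(a)}\in(0,\tfrac14], \tag{10}$$

respectively. Positive weights on $o^+$ and $o^-$ complete these to a feasible point of (8). Hence the optimal value is zero, and every optimal vertex has position zero. Likewise, the maximum of $q$ on the face $Q\cap Y_0$ is $\varepsilon(M-1)$. A vertex $z^0$ that attains it has position $M-1$. This proves the first property.

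The starting columns for $z^0$ are at most four vertices of $Y_0$. By (9) they include $o^+$, $o^-$ and a marker $w^0$, which has position $M-1$. They also include a plus or minus point $a$, since otherwise $\rho(z^0)\le1/8$. These four columns form a nondegenerate basis of the master. Its multipliers are $M-1$ on the row $\gamma$ and zero on the other rows.

The first subprogram therefore minimizes $q-(M-1)\gamma$ and returns a marker of position zero. By (10), one pivot exchanges $w^0$ for this marker and gives a nondegenerate basis of cost zero. All multipliers are now zero, and the second subprogram confirms optimality. ■

It remains to find models among the faces of familiar blocks. A *knapsack polytope* is the convex hull of the 0-1 solutions of one inequality $ay\le a_0$ with nonnegative integer data.

By Schönhage and Strassen [18], the binary digits of $t^2$ are computed from those of $t$ by a Boolean circuit with $O(d\log^2d)$ AND and NOT gates. Its inputs are $d+1$ free digits, since $I$ consists of the $(d+2)$-digit numbers whose top two digits agree. Add $O(d)$ gates for the digits of the value required of $L_3$. Let $v(t)$ list:

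- the constant $1$;
- the value of every wire, and its complement;
- for each gate $w=w'\wedge w''$, the 0-1 values $w'-w$, $\ w''-w$ and $1-w'-w''+w$.

This is an encoding with $k=O(d\log^2d)$. Writing $L_0x$ for the constant coordinate turns the defining linear relations into a homogeneous integer system $Rx=0$, with $O(k)$ rows of $O(1)$ nonzeros each. Its 0-1 solutions are exactly $0$ and the vectors $v(t)$. Indeed, $L_0x=0$ forces all coordinates to vanish, and $L_0x=1$ forces every gate to be evaluated correctly.

**Lemma 8.** *Some knapsack polytope with $O(d\log^2d)$ items has a face affinely isomorphic to a model.*

*Proof:* Take as 0-1 variables $\alpha,\beta,\gamma$ and the coordinates of $x_i+\beta\mathbf 1$, $i=1,2,3$. Impose

$$\begin{gathered}\alpha+\beta+\gamma=1,\qquad Rx_1=Rx_2=Rx_3=0,\\ L_0x_1=L_0x_2=L_0x_3+\gamma,\qquad L_1(x_1+x_2-2x_3)=(4M-1)\gamma,\end{gathered} \tag{11}$$

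together with the single inequality $\rho\ge0$.

If $\gamma=1$, the solutions are the markers. If $\alpha=1$, the solutions of (11) are $o^+$ and the triples $(v(t_1),v(t_2),v(t_3))$ with $t_1+t_2=2t_3$. The inequality removes exactly the triples with $t_1=t_2$. If $\beta=1$, the solutions of (11) are $o^-$ and the negatives of the same triples. The inequality now removes exactly the triples with $t_1\ne t_2$. Thus the solutions are the vertices of a model.

Combine the equations (11), with successive powers of a large integer as multipliers, into one integer equation $e=0$ with the same 0-1 solutions. Let the integer $K$ exceed $|\rho|$ on the cube, and consider

$$Ke-\rho\le0.$$

Every 0-1 solution of this inequality has $e\le0$. Those with $e=0$ are the vertices of the model, which is therefore a face. Complementing variables makes the data nonnegative. ■

**Lemma 9.** *The asymmetric and the symmetric traveling salesman polytopes, each on a suitable number $O(d\log^2d)$ of cities, have faces affinely isomorphic to a model.*

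*Proof:* Use the variables of Lemma 8 and the model whose plus points all have $|t_1-t_2|=2$. We first describe its vertices by $O(k)$ conditions on $O(1)$ variables each. All equations of (11) except the last are of this kind. Replace the last equation, and the inequality, by the following conditions on digits.

- If $\gamma=1$, the digits of $t_1$ and $t_2$ are complementary.
- If $\beta=1$, the three copies have equal digits.
- If $\alpha=L_0x_1=1$, then $t_1-t_3$ is odd and $(t_1,t_2)=(t_3\pm1,t_3\mp1)$, with the sign read from $t_1-t_3$ modulo 4.

The third condition also splits as required. For $t,t'\in I$, the relation $t'=t+1$ says that the lowest digits differ, the highest digits agree, and digit $j+1$ differs exactly when digit $j$ is 1 in $t$ and 0 in $t'$. The vertices of the model are thus the satisfying assignments of a formula of length $O(k)$ in conjunctive normal form, with no additional variables.

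The convex hull of such assignments is a face of a traveling salesman polytope of proportional size (Maksimenko [12], extending Billera and Sarangarajan [2]). For completeness we give a construction. Repeat literals so that each clause has at least two occurrences. For each variable $i$, in cyclic order, take cities $A_i,B_i,C_i$. Label the arcs of the path $A_iB_iC_iA_{i+1}$ by the variable, and those of $A_iC_iB_iA_{i+1}$ by its negation.

Number the occurrences in each clause cyclically, and add cities $U_j,W_j$ for each. Process the occurrences in turn. If occurrence $j$ is a literal of variable $i$, let $(P,A_{i+1})$ be the current arc into $A_{i+1}$ with that label. Replace it by

$$(P,U_j),\quad(W_j,A_{i+1}),\quad(U_{j-1},W_{j-1}),$$

labeled by the literal, and by $(U_{j-1},U_j)$ and $(W_j,W_{j-1})$, labeled by its negation.

In the bipartite graph of tails and heads, the arcs of each variable initially form a 6-cycle with alternating labels. Each replacement turns one edge into an alternating path of length five. The final cycles are disjoint and cover the bipartite graph. Hence the cycle covers of the digraph correspond to truth assignments, and each arc variable equals its label.

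If a clause is false, its cities $U_j$ form a subtour. Otherwise each true occurrence $j$ inserts the detour

$$U_j,\dots,U_{j'-1},W_{j'-1},\dots,W_j,$$

where $j'$ is the next true occurrence in the clause. These detours cover the cities of the clause. The tours in the digraph therefore correspond affinely to the satisfying assignments, and they form a face of the asymmetric polytope. Replacing each city by a path of three cities, in the usual way, gives the symmetric case. ■

The second main result now follows.

**Theorem 2.** *For every $d\ge2$ there are a program (1) with three linking constraints and a vertex $z^0$ such that every edge path from $z^0$ to an optimal vertex has at least $(2^d-1)/32$ edges, while Dantzig-Wolfe decomposition started from $z^0$ stops after one master pivot and two subprograms. The block $Y$ can be taken to be any of the following:*

1. *a 0-1 polytope in $O(d)$ variables;*
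2. *a knapsack polytope with $O(d\log^2d)$ items;*
3. *the asymmetric or symmetric traveling salesman polytope of a complete graph on $O(d\log^2d)$ cities.*

*Proof:* For the first case, let $v(t)$ list the constant 1 and the binary digits of the three values required of $L_1,L_2,L_3$. Then $k=O(d)$, and the model itself, in its 0-1 form, serves as the block. For the other cases use Lemmas 8 and 9. In each case apply Lemma 7. ■

When $m=3$, each vertex of $Q$ is determined by at most four points of $S$. The largest possible diameter with three linking constraints is therefore $2^{\Theta(n)}$.

The paths in Theorem 1 cannot be required to be monotone. To see this, drop the third constraint of (8) and minimize $\rho$. For large $\Lambda$, the optimal vertices have position $M-1$, since the markers of that position have the least value of $\rho$ among markers. A vertex that minimizes $\rho$ on the face $q=0$ has position zero and $\rho\le1/8$. Statement (9) holds along any monotone path from it, so such a path again needs $(M-1)/32$ edges.

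## IV. Conclusion

The equivalence in [3] does not extend to standard Dantzig-Wolfe decomposition, even up to a polynomial factor. In the programs of Theorem 2, decomposition needs at most $2n+1$ nondegenerate pivots in the master and subprograms together. Every method that stays on the edges of the feasible region needs superpolynomially many, even if it may worsen the objective. With at most two linking constraints, no 0-1 block produces such an obstruction.

The exponent in Theorem 1 is large and has not been optimized. It would be useful to know its true value. It would also be useful to know whether the continuation in Lemma 5, which prices with only one combination of the linking rows at a time, leads to a practical hybrid of factorization and decomposition.
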